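# Bounds on Error Expectation from Chains of Support Vectors

Claude

*Autonomous unpublished manuscript*

We introduce chains of support vectors and show that the leave-one-out errors of a hard-margin support vector machine (SVM) always form such a chain. The resulting bound on the error expectation never exceeds the span bound of Vapnik and Chapelle (2000). It halves their leading constant, which is optimal, and it can be smaller than their bound by a factor proportional to the sample size. We also prove a version in which the spans are measured on the one training set actually observed, with the best possible dependence on the confidence level.

## 1 Introduction

For separable data, Vapnik and Chapelle (2000, Theorem 2.1) proved that the SVM trained on $\ell-1$ examples satisfies

$$Ep_{error}^{\ell-1}\le E\left(\frac{SD}{\ell\rho^2}\right). \tag{1}$$

Here $S$ is the span of the support vectors, $D$ the diameter of the smallest ball containing the data, and $\rho$ the margin. The span has been carried over to regression (Chang and Lin, 2005) and to weighted SVMs (Sarafis et al., 2018), but we know of no published tightening of (1).

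Other bounds use the number of essential support vectors, or the ratio $R^2/\rho^2$, where $R$ is the largest norm of an example (Vapnik, 1998; Raginsky and Recht, 2026). For hyperplanes through the origin, Hanneke and Kontorovich (2026) obtained the sharp rate $O((R^2/\rho^2+\ln(1/\delta))/\ell)$ with probability $1-\delta$. Sabato et al. (2010) showed that a margin bound can discard $r$ directions of the data at an additive cost of order $r$. None of these bounds benefits from a small span.

Inequality (1) is proved by examining the leave-one-out machines one at a time. We compare them with one another and find a triangular structure. It lets us replace $D$, for each error, by its distance to the affine hull of the preceding errors. One consequence is

$$Ep_{error}^{\ell-1}\le \frac2\ell+E\left(\frac{SD}{2\ell\rho^2}\right),$$

and the factor $1/2$ cannot be lowered. The full result gives $(4+o(1))/\ell$ on distributions for which (1), the radius-margin ratio and the count of essential support vectors give nothing below a constant.

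We begin by fixing the notation.

## 2 SVM for Pattern Recognition

The training set $Z=((x_1,y_1),\dots,(x_\ell,y_\ell))$, $\ell\ge2$, is i.i.d., with $y_i=\pm1$ and $x_i$ in a real separable Hilbert space. Kernel machines are therefore included. The SVM is the affine function $f^0(x)=w_0\cdot x+b_0$ that minimizes

$$\tfrac12\|w\|^2+C\sum_i\max(0,1-y_if(x_i)).$$

We denote the minimum by $\Phi_0$. In the *separable case* we take $C=\infty$, that is, we impose $y_if(x_i)\ge1$, and we assume that samples are almost surely separable.

The dual problem is to maximize

$$W(\alpha)=\sum_i\alpha_i-\tfrac12\|w(\alpha)\|^2,\qquad w(\alpha)=\sum_i\alpha_iy_ix_i,$$

subject to $0\le\alpha_i\le C$ and $\sum_i\alpha_iy_i=0$. From now on $\alpha$ is a maximizer. Any primal and dual solutions satisfy $w_0=w(\alpha)$, $W(\alpha)=\Phi_0$, and the Kuhn-Tucker conditions

$$y_if^0(x_i)>1\Rightarrow\alpha_i=0,\qquad y_if^0(x_i)<1\Rightarrow\alpha_i=C. \tag{2}$$

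Conversely, a feasible pair satisfying $w_0=w(\alpha)$ and (2) is optimal.

**Separable case.** If both classes are present, $f^0$ is unique and its margin is $\rho=1/\|w_0\|$. The multipliers of each class sum to $1/(2\rho^2)$. The set of support vectors is $V=\{i:y_if^0(x_i)=1\}$. If only the class $y$ is present, we take $f^0\equiv y$, and we set $1/\rho$ and all spans and chain lengths to zero.

**Non-separable case.** For $C<\infty$ we let $V=\{i:0<\alpha_i<C\}$, and $m$ is the number of multipliers equal to $C$. When a solution is not unique, any measurable choice that ignores the order of the sample is allowed.

## 3 The leave-one-out procedure

We count $yf(x)\le0$ as an error. Let $f^p(x)=w_p\cdot x+b_p$ be the SVM trained on $Z\setminus p$, the sample without its $p$-th example, and let $\Phi_p$ be its optimal value. We call $p$ *essential* if $f^p\ne f^0$, and a *leave-one-out error* if $y_pf^p(x_p)\le0$. The number of leave-one-out errors is $\mathcal L$.

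**Lemma 1** (after Luntz and Brailovsky, 1969). *Let $A$ be a permutation-invariant event on samples of size $\ell-1$. Then*

$$E\big(p_{error}^{\ell-1}\,\mathbf 1_A\big)=\frac1\ell\,E\,\#\{p:\ p\text{ is a leave-one-out error and }Z\setminus p\in A\}.$$

*In particular $Ep_{error}^{\ell-1}=E\mathcal L/\ell$.*

Indeed, $(x_p,y_p)$ is independent of $Z\setminus p$, so each index is counted with probability equal to the left-hand side.

## 4 Chains of Support Vectors

Following Vapnik and Chapelle (2000), the *span* $S_p$ of $p\in V$ is the distance from $x_p$ to

$$\Lambda_p=\Big\{\sum_{i\in V\setminus p}\lambda_ix_i:\ \sum_{i\in V\setminus p}\lambda_i=1,\quad 0\le\alpha_i+y_iy_p\alpha_p\lambda_i\le C\Big\}.$$

Their Lemma 2.2 states that $\Lambda_p\neq\emptyset$ and $S_p\le D_{SV}$, the diameter of the smallest ball containing $\{x_i:i\in V\}$.

Put $\sigma_p=\alpha_pS_p$. The substitution $\alpha'_i=\alpha_i+y_iy_p\alpha_p\lambda_i$ gives

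$$\sigma_p=\min\{\|w(\alpha')-w_0\|:\ \alpha'\text{ dual feasible},\ \alpha'_p=0,\ \alpha'_i=\alpha_i\text{ for }i\notin V\}. \tag{3}$$

Both sides vanish if $\alpha_p=0$. Let $S$ be the largest span of a point of $V$ with $\alpha_p>0$. We also use the *widths*

$$R_r=\inf_{\dim F\le r}\ \max_{i\in V}d(x_i,F),\qquad r=0,1,2,\dots,$$

where $F$ ranges over affine subspaces. They are non-increasing in $r$, and $R_0=D_{SV}/2$.

For the rest of this section we consider the separable case. The *mean span* is

$$\bar S=\rho^2\sum_{p\in V}\alpha_pS_p\le S.$$

**Definition.** The *heights* of a sequence $p_1,\dots,p_k$ of distinct support vectors are

$$h_1=D_{SV},\qquad h_j=d\big(x_{p_j},\operatorname{aff}(x_{p_1},\dots,x_{p_{j-1}})\big)\quad(j\ge2).$$

For $\kappa\ge1$, the sequence is a *$\kappa$-chain* if

$$\kappa\,\alpha_{p_j}S_{p_j}h_j\ge1\qquad\text{for every }j.$$

We write $N_\kappa$ for the greatest length of a $\kappa$-chain.

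Each member of a chain must therefore bring a new direction, and the smaller its span, the farther it must extend in that direction. Sequences of a similar kind define the eluder dimension of Russo and Van Roy (2013). The next lemma bounds $N_\kappa$ without a search over sequences.

**Lemma 2**

*(a) $N_1\le\#\{p\in V:\alpha_pS_pD_{SV}\ge1\}\le\bar SD_{SV}/\rho^2\le SD/\rho^2$.*

*(b) $N_\kappa$ is at most the number of essential support vectors, and at most $1+\dim\operatorname{aff}\{x_i:i\in V\}$.*

*(c) $N_\kappa\le\log_2\det(I+M)$, where $M_{pq}=\kappa^2\sigma_p\sigma_q(x_p\cdot x_q+D_{SV}^2)$ for $p,q\in V$.*

The proof is given in the Appendix.

Our bounds are expressed through

$$B_\kappa=\min\left\{N_\kappa,\quad 2+\frac{\kappa\bar SD_{SV}}{2\rho^2},\quad \min_{r\ge0}\Big(\sqrt{2(r+1)}+\sqrt{\kappa SR_r/\rho^2}\Big)^2\right\}. \tag{4}$$

This quantity depends only on the support vectors and their multipliers.

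## 5 The Bounds

The separable case rests on the following property of the leave-one-out machines.

**Lemma 3.** *In the separable case, list the leave-one-out errors $p_1,\dots,p_{\mathcal L}$ so that $\|w_{p_1}\|\le\dots\le\|w_{p_{\mathcal L}}\|$.*

*(a) Each error lies exactly on the margin of every later machine: $y_{p_i}f^{p_j}(x_{p_i})=1$ for $i<j$.*

*(b) The list is a $1$-chain, and $\mathcal L\le B_1$.*

The proof is given in the Appendix. Our main theorem follows.

**Theorem 1.** *In the separable case,*

$$Ep_{error}^{\ell-1}\le E\left(\frac{B_1}{\ell}\right),$$

*where $B_1$ is computed on a training set of size $\ell$. On every such set, $B_1\le SD/\rho^2$.*

**Proof.** Take expectations in Lemma 3(b) and apply Lemma 1. The last assertion follows from Lemma 2(a). ∎

Thus Theorem 1 contains (1). By Lemma 2(b), it also contains the classical bounds by the number of essential support vectors and by the dimension.

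The second term of (4) halves the leading constant of (1), and the third can change its exponent. Suppose that $R_r\le D(r+1)^{-\gamma}$ for all $r$ and some $\gamma>0$. The choice $r=\lfloor(SD/\rho^2)^{1/(1+\gamma)}\rfloor$ then gives

$$B_1\le6\Big(1+\big(SD/\rho^2\big)^{1/(1+\gamma)}\Big).$$

The bound by widths extends to the non-separable case. For $\nu\ge1$, let $m_\nu$ be the number of multipliers larger than $\nu C/(1+\nu)$.

**Theorem 2.** *For $C<\infty$ and any distribution,*

$$Ep_{error}^{\ell-1}\le\frac1\ell\,E\inf_{r\ge0,\ \nu\ge1}\left[m_\nu+\Big(\sqrt{(1+\nu^2)(r+1)}+\sqrt{SR_r\textstyle\sum_{i\in V}\alpha_i}\Big)^2\right].$$

*The second square root is zero if $V$ is empty.*

The proof is given in the Appendix.

Theorem 2.2 of Vapnik and Chapelle has $m+S\max(D,1/\sqrt C)\sum_{i\in V}\alpha_i$ in place of the bracket. We replace $\max(D,1/\sqrt C)$ by $R_r\le D/2$, and $m_\nu=m$ once $\nu$ is large enough. The price is the first square root. Unlike Theorem 1, this is therefore not an improvement on every sample.

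### Extension

Like (1), Theorem 1 averages over all training sets. It does not by itself say whether a small span on the training set at hand can be trusted. Guarantees of this kind are known for the number of support vectors (Campi and Garatti, 2021) and for $R^2/\rho^2$ (Hanneke and Kontorovich, 2026). Lemma 3(a) yields one for the span, because the last of any group of errors has all the others among the support vectors of its leave-one-out machine.

**Theorem 3.** *In the separable case, let $p_{error}^\ell$ and $B_2$ refer to the same training set of size $\ell\ge2$. For every $t\ge0$,*

$$E\big(p_{error}^{\ell}\,\mathbf 1\{B_2\le t\}\big)\le\frac{t+1}{\ell+1}.$$

The proof is given in the Appendix. Since $B_2\le2+SD/\rho^2$, the quantity in (1) itself satisfies

$$E\big(p_{error}^{\ell}\,\mathbf 1\{SD/\rho^2\le t\}\big)\le\frac{t+3}{\ell+1}.$$

**Corollary 1.** *In the setting of Theorem 3, with probability at least $1-\delta$,*

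$$p_{error}^\ell\le\frac{2(B_2+1)\big(1+\ln(B_2+1)\big)^2}{\delta\,(\ell+1)}.$$

**Proof.** Let $\pi(t)=[2(t+1)(1+\ln(t+1))^2]^{-1}$. Then $\pi(B_2)=\int_0^\infty-\pi'(t)\mathbf 1\{B_2\le t\}\,dt$. Theorem 3 and an integration by parts give

$$(\ell+1)E\big(p_{error}^\ell\pi(B_2)\big)\le\int_0^\infty-\pi'(t)(t+1)\,dt=\pi(0)+\int_0^\infty\pi(t)\,dt=1.$$

Markov's inequality finishes the proof. ∎

## 6 Examples

We use three explicit distributions to measure the gain and to show that it is sharp. All are separable, and they are constructed in the Appendix.

**Comparison with earlier bounds.**

**Proposition 1.** *There are distributions, one for each large $\ell$, such that $EN_1\le EN_2\le4+o(1)$ and, with probability tending to one:*

- *$SD/\rho^2$, $R^2/\rho^2$, the number of essential support vectors and $\#\{p:\alpha_pS_pD\ge1\}$ are all at least $\ell/9$;*
- *$\min_r(r+R_r^2/\rho^2)\ge\lfloor\ell/\ln^2\ell\rfloor$.*

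The count $\#\{p:\alpha_pS_pD\ge1\}$ is the sharper estimate from which Vapnik and Chapelle derive (1). The last quantity is the analogue, for the support vectors, of the margin-adapted dimension of Sabato et al. (2010). So neither of these accounts for the rate $1/\ell$ that Theorem 1 gives here.

**The constant in Theorem 1.**

**Proposition 2.** *Let $c,c'\ge0$. If $Ep_{error}^{\ell-1}\le E(c\,SD/\rho^2+c')/\ell$ for all $\ell$ and all separable distributions, then $c\ge1/2$.*

**The constant in Theorem 3.**

**Proposition 3.** *For every integer $t\ge0$ and all $\mu,\eta>0$, there are a sample size $\ell$, a separable distribution, and an event of probability at least*

$$1-\Big(\frac{\mu}{\mu+1}\Big)^{t+1}-\eta$$

*on which $p_{error}^\ell=\mu/\ell$ and at most $t$ support vectors have $\alpha_pS_p>0$.*

On this event $B_2\le N_2\le t$. As $\mu\to\infty$, we have $\mu\,(1-(\mu/(\mu+1))^{t+1})\to t+1$. The numerator $t+1$ in Theorem 3 is therefore optimal for every integer $t$.

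For $t=0$, the event has probability close to $1/(\mu+1)$, and on it $S=0$ while the error is $\mu/\ell$. Hence the factor $1/\delta$ in Corollary 1 is necessary. In particular, no bound of order $(SD/\rho^2+\ln(1/\delta))/\ell$ can hold, in contrast with the radius-margin bound.

## 7 Conclusion

The leave-one-out errors of a hard-margin SVM constrain one another: in a suitable order, each must lie far from the affine hull of those before it. This gives a bound that is never worse than the span bound, has the optimal leading constant, and can be smaller by a factor of order $\ell$. The same ordering determines how far an observed span can be trusted. In the non-separable case we obtained only the bound by widths, and we leave open whether chains have an analogue there.

## Appendix: proofs

### Proof of Lemma 2

(a) All heights are at most $D_{SV}$, so every member of a $1$-chain has $\sigma_pD_{SV}\ge1$. The number of such indices is at most $D_{SV}\sum_p\sigma_p=\bar SD_{SV}/\rho^2$.

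(b) If $f^p=f^0$, the multipliers of $f^p$ are admissible in (3) and give $\sigma_p=0$. So the members of a chain are essential. Their heights are positive, so they are affinely independent.

(c) Take a chain of length $k\ge1$ and lift its points to $\tilde x_j=(x_{p_j},D_{SV})$. Subtracting $\tilde x_1$ from the other vectors preserves the volume of the parallelepiped they generate. The differences generate a volume $h_2\cdots h_k$. Their last coordinate is zero, so $\tilde x_1$ is at distance at least $D_{SV}=h_1$ from their linear span.

The principal minor of $M$ on the chain is thus at least $\prod_j(\kappa\sigma_{p_j}h_j)^2\ge1$. By interlacing, the $k$ largest eigenvalues of the positive semidefinite matrix $M$ satisfy $\lambda_1\cdots\lambda_k\ge1$. Hence $\det(I+M)\ge\prod_{j\le k}2\sqrt{\lambda_j}\ge2^k$. ∎

### Three auxiliary lemmas

The second inequality of the next lemma is due to Vapnik and Chapelle (2000).

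**Lemma 4.** *Let $0<C\le\infty$. For every $p$, $\|w_0-w_p\|^2\le2(\Phi_0-\Phi_p)$. For $p\in V$, $2(\Phi_0-\Phi_p)\le\sigma_p^2$.*

**Proof.** Let $Q(w,b)$ be the objective on $Z\setminus p$, equal to $+\infty$ when a hard constraint is violated. Since $Q-\frac12\|w\|^2$ is convex, $Q(w,b)\ge\Phi_p+\frac12\|w-w_p\|^2$. The first inequality follows from $Q(w_0,b_0)\le\Phi_0$.

Let $\alpha'$ attain (3), and put $\theta=\alpha'-\alpha$. This vector is supported on $V$ and $\sum\theta_iy_i=0$, so

$$w_0\cdot w(\theta)=\sum_i\theta_iy_i(y_i-b_0)=\sum_i\theta_i.$$

Therefore $W(\alpha')=W(\alpha)-\frac12\|w(\theta)\|^2=\Phi_0-\frac12\sigma_p^2$. Weak duality gives $\Phi_p\ge W(\alpha')$. ∎

The next lemma adapts the projection and trace argument that Sabato et al. (2010) use for the fat-shattering dimension.

**Lemma 5.** *Let $J$ be a set of indices with $\alpha_p>0$. Suppose that for each $p\in J$ there is an affine function $g_p$ with*

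$$g_p(x_p)\ge1,\qquad\|\nabla g_p\|\le s\alpha_p,\qquad\sum_{q\in J\setminus p}\alpha_q|g_p(x_q)|\le\nu\alpha_pg_p(x_p).$$

*Then, for every affine subspace $F$ of dimension at most $r$,*

$$\sqrt{|J|}\le\sqrt{(1+\nu^2)(r+1)}+\sqrt{s\textstyle\sum_{q\in J}\alpha_qd(x_q,F)}.$$

**Proof.** Put $a=\sqrt{(1+\nu^2)(r+1)}$, $t_q=s\alpha_qd(x_q,F)$, $J_0=\{q\in J:t_q\le1\}$ and $n=|J_0|$. The matrix

$$A_{pq}=\frac{\alpha_qg_p(x_q)}{\alpha_pg_p(x_p)},\qquad p,q\in J_0,$$

has unit diagonal, and its off-diagonal absolute row sums are at most $\nu$. Its Frobenius norm thus satisfies $\|A\|_2^2\le(1+\nu^2)n$.

Write $x_q=z_q+v_q$, where $z_q$ is the projection of $x_q$ on $F$. Then $A=A'+U^TX$, where:

- $A'$ has $g_p(z_q)$ in place of $g_p(x_q)$ in the numerator;
- $U$ has columns $\nabla g_p/(\alpha_pg_p(x_p))$, of norm at most $s$;
- $X$ has columns $\alpha_qv_q$.

The affine functions on $F$ form a space of dimension at most $r+1$, so $A'$ has rank at most $r+1$. Let $\Pi$ be the orthogonal projection on its column space. Then

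$$n=\operatorname{tr}(\Pi A)+\operatorname{tr}\big((I-\Pi)U^TX\big)\le\|\Pi\|_2\|A\|_2+\|U\|_2\|X\|_2\le a\sqrt n+\sqrt{n\textstyle\sum_{J_0}t_q^2},$$

where all norms are Frobenius norms. Hence $\sqrt n\le a+b$ with $b^2=\sum_{J_0}t_q$. The remaining indices number $n'\le\sum_{J\setminus J_0}t_q$. Finally,

$$\sqrt{n+n'}\le\sqrt{(a+b)^2+n'}\le a+\sqrt{b^2+n'}.\qquad∎$$

**Lemma 6.** *Consider a separable sample containing both classes, distinct support vectors $p_1,\dots,p_k$, and $\kappa\ge1$. Suppose that affine functions $f_1,\dots,f_k$ satisfy:*

1. *$y_{p_j}f_j(x_{p_j})\le0$;*
2. *$y_if_j(x_i)\ge1$ for all $i\ne p_j$, with equality for $i=p_1,\dots,p_{j-1}$;*
3. *$\|\nabla f_j\|\le\|w_0\|$ and $\|w_0-\nabla f_j\|\le\kappa\sigma_{p_j}$.*

*Then $p_1,\dots,p_k$ is a $\kappa$-chain, and $k\le B_\kappa$.*

**Proof.** Put $g_j=y_{p_j}(f^0-f_j)$. Then $g_j(x_{p_j})\ge1$ and $\|\nabla g_j\|\le\kappa\sigma_{p_j}$. Also $g_j\le0$ at all other support vectors of the class of $p_j$. We treat the three terms of (4) in turn.

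*First term.* For $j\ge2$, the function $g_j$ vanishes at $x_{p_1},\dots,x_{p_{j-1}}$, and so on their affine hull. This gives $\kappa\sigma_{p_j}h_j\ge1$.

For $j=1$, suppose first that the class of $p_1$ contains another support vector $i$. Then $1\le g_1(x_{p_1})-g_1(x_i)\le\kappa\sigma_{p_1}D_{SV}$. Otherwise $\alpha_{p_1}=1/(2\rho^2)$, and all other support vectors lie on the opposite margin hyperplane. Then $S_{p_1}\ge2\rho$ and $D_{SV}\ge2\rho$, so $\sigma_{p_1}D_{SV}\ge2$. The sequence is therefore a $\kappa$-chain.

*Second term.* Fix a class. Let $n$ be the number of $p_j$ in it, and let sums run over these $j$. Suppose that $n\ge2$, let $\bar x$ be the mean of these points, and put $d_j=\|x_{p_j}-\bar x\|$. Since $g_j(\bar x)\le g_j(x_{p_j})/n$, we have

$$\kappa\sigma_{p_j}d_j\ge g_j(x_{p_j})-g_j(\bar x)\ge1-1/n.$$

The mean minimizes the sum of squared distances, so $\sum d_j^2\le nR_0^2$. By the Cauchy-Schwarz inequality, $\sum d_j\le nR_0$ and $\sum1/d_j\ge n/R_0$. It follows that

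$$n-1\le\kappa R_0\sum\sigma_{p_j}.$$

This also holds for $n\le1$. Adding the two classes gives $k\le2+\kappa R_0\bar S/\rho^2$.

*Third term.* By condition 3,

$$\sum_i\alpha_iy_i(f^0-f_j)(x_i)=w_0\cdot(w_0-\nabla f_j)\ge0.$$

Every term with $i\neq p_j$ is non-positive, so $\sum_{i\ne p_j}\alpha_i|g_j(x_i)|\le\alpha_{p_j}g_j(x_{p_j})$. The members of a chain have positive multipliers. We may thus apply Lemma 5 with $\nu=1$ and $s=\kappa S$. Use $\sum\alpha_i=1/\rho^2$ and take the infimum over $F$. ∎

### Proof of Lemma 3

If $Z$ contains only one class there are no errors, so assume that it contains both.

(a) Let $p\ne q$ be errors with $\|w_q\|\le\|w_p\|$. We must show that $y_qf^p(x_q)=1$. If $Z\setminus p$ contains only one class, this holds by our convention.

Otherwise the SVM on $Z\setminus p$ is unique. Suppose that $y_qf^p(x_q)>1$, and consider $(1-\varepsilon)f^p+\varepsilon f^q$. It satisfies the constraints $i\ne p,q$, because $f^p$ and $f^q$ both do. For small $\varepsilon>0$ it also satisfies constraint $q$. Its gradient has norm at most $\|w_p\|$, so it is optimal on $Z\setminus p$. Uniqueness forces $f^q=f^p$. This is impossible, since $y_pf^q(x_p)\ge1$ and $y_pf^p(x_p)\le0$.

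(b) If $\alpha_p=0$, then $Z\setminus p$ contains both classes and $(f^0,\alpha)$ satisfies its Kuhn-Tucker conditions, so $f^p=f^0$. Every error is therefore a support vector.

Apply Lemma 6 with $f_j=f^{p_j}$ and $\kappa=1$. Condition 1 is the definition of an error, condition 2 follows from (a), and condition 3 follows from Lemma 4. ∎

### Proof of Theorem 2

By Lemma 1, it suffices to bound $\mathcal L$ by the bracket for every sample, every $r$ and every $\nu$. At most $m_\nu$ errors have $\alpha_p>\nu C/(1+\nu)$.

Consider first the indices with $\alpha_p=0$. For these, $\alpha$ remains dual optimal on $Z\setminus p$, so $w_p=w_0$.

- If $V\ne\emptyset$, condition (2) at a point of $V$ forces $b_p=b_0$. Then $y_pf^p(x_p)\ge1$, and $p$ is not an error.
- If $V=\emptyset$, let $p$ be an error and $q$ another index of the same class with $\alpha_q=0$. By (2), $y_qf^p(x_q)\ge1$, so $y_pw_0\cdot x_p<y_qw_0\cdot x_q$. Each class thus has at most one such error, and $\mathcal L\le m_\nu+2$. This settles the case $V=\emptyset$.

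Now let $J\subset V$ be the set of errors with $0<\alpha_p\le\nu C/(1+\nu)$, and fix $p\in J$. Let $\alpha^p$ be a dual solution on $Z\setminus p$, extended by $\alpha^p_p=0$. Put $G_i=y_i(f^0-f^p)(x_i)$. Then $G_p\ge1$ and

$$\sum_i(\alpha_i-\alpha_i^p)G_i=\|w_0-w_p\|^2\ge0. \tag{5}$$

Take $i\ne p$. If $G_i>0$, then $y_if^0(x_i)>1$ or $y_if^p(x_i)<1$, and in either case (2) gives $\alpha_i\le\alpha_i^p$. Similarly, $G_i<0$ implies $\alpha_i\ge\alpha_i^p$. So all terms of (5) with $i\neq p$ are non-positive.

For $i\in J\setminus p$ we have $y_if^0(x_i)=1$. Hence $\alpha_i^p=0$ if $G_i<0$, and $\alpha_i^p=C$ if $G_i>0$. Since $\min(\alpha_i,C-\alpha_i)\ge\alpha_i/\nu$, the corresponding term is at most $-\alpha_i|G_i|/\nu$. Thus (5) yields

$$\sum_{i\in J\setminus p}\alpha_i|G_i|\le\nu\alpha_pG_p.$$

By Lemma 4, $\|w_0-w_p\|\le S\alpha_p$. Lemma 5, with $g_p=y_p(f^0-f^p)$ and $s=S$, bounds $|J|$ by the squared term in the bracket. ∎

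### Proof of Theorem 3

Take a separable sample $Z$ of size $\ell+1\ge3$. Let $P$ be the set of its leave-one-out errors $p$ for which $B_2(Z\setminus p)\le t$. By Lemma 1, it suffices to show that $|P|\le t+1$.

Assume that $|P|=k+1\ge2$. List $P$ as $q_1,\dots,q_k,p$ in the order of Lemma 3.

The sample $Z\setminus p$ contains both classes. Otherwise $w_p=0$ and hence $w_{q_1}=0$, so that $Z\setminus p$ and $Z\setminus q_1$ would each contain one class. These samples overlap, so $Z$ would contain one class and have no errors.

By Lemma 3(a), each $q\in\{q_1,\dots,q_k\}$ is a support vector of $f^p$. Let $\sigma'_q$ be the quantity (3) for the sample $Z\setminus p$. Let $w_{pq}$ and $\Phi_{pq}$ refer to $Z\setminus\{p,q\}$. Apply Lemma 4 to $Z\setminus p$ and to $Z\setminus q$, and use $\Phi_q\le\Phi_p$:

$$\|w_p-w_{pq}\|^2\le2(\Phi_p-\Phi_{pq})\le(\sigma'_q)^2,$$

$$\|w_q-w_{pq}\|^2\le2(\Phi_q-\Phi_{pq})\le2(\Phi_p-\Phi_{pq})\le(\sigma'_q)^2.$$

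Hence $\|w_p-w_q\|\le2\sigma'_q$.

Together with Lemma 3(a) and $\|w_q\|\le\|w_p\|$, this shows that $f^{q_1},\dots,f^{q_k}$ satisfy the hypotheses of Lemma 6 on the sample $Z\setminus p$, with $\kappa=2$. Therefore $k\le B_2(Z\setminus p)\le t$. ∎

### Proof of Proposition 1

In all three constructions, the vectors denoted $u$, $v_j$ and $e_i$ are orthonormal. We repeatedly use the fact that a support vector occurring at least twice in the sample has span zero.

Let $k=\lfloor\ell/\ln^2\ell\rfloor$. Draw, independently and uniformly, two signs $y,\zeta$ and two indices $j\in\{1,\dots,k\}$, $i\in\{1,\dots,\ell^4\}$. The label is $y$. With probability $1/2$ each, put

$$x=yv_j\quad\text{(type I)},\qquad x=yu+8\ell\zeta v_0+\tfrac13e_i\quad\text{(type II)}.$$

The vector $u+\sum_{j\ge1}v_j$ separates this distribution. The points of type II fall into four clusters according to $(y,\zeta)$.

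By a union bound and Hoeffding's inequality, the following hold with probability $1-o(1/\ell)$: each of the $2k$ examples of type I occurs at least twice, no index $i$ is repeated, and each cluster has at least $\ell/9$ points. We work on this event.

*The solution.* Let $w^\circ=\sum\alpha_qy_qx_q$ be the shortest vector with $y_qw^\circ\cdot x_q\ge1$ on the points of type II, written with its multipliers. Since $u$ is feasible, $\sum\alpha_q=\|w^\circ\|^2\le1$. Put $s=\sum\alpha_qy_q\in[-1,1]$, and give the copies of $(yv_j,y)$ the total multiplier $(1-ys/k)/2$. The Kuhn-Tucker conditions then hold with $w_0=w^\circ+\sum_{j\ge1}v_j$ and $b_0=0$.

*Chains.* Points of type I have $\sigma_p=0$. For a support vector of type II, take in (3) the vector $\alpha'$ with total weight $1/2$ on each example of type I and zero elsewhere. This gives $\sigma_p\le\|w^\circ\|\le1$. Two points of one cluster are at distance $\sqrt2/3<1/2$, so a $2$-chain has at most one point per cluster. Thus $N_2\le4$ on our event. Since $N_2\le\ell$ always, $EN_2\le4+o(1)$.

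*Earlier bounds.* Average $y_qx_q$ over two points of type II with the same label and opposite $\zeta$. The result has squared norm $19/18$, so $\|w^\circ\|^2\ge18/19$. Some cluster therefore has total multiplier above $1/5$.

The points of type II are linearly independent, so their multipliers are unique. By symmetry they are constant on each cluster. Every point $p$ of the cluster just found thus has $\alpha_p>1/(5\ell)$. Its coordinate $e_i$ is shared with no other point, so $S_p\ge1/3$ and $w_0\cdot e_i\ne0=w_p\cdot e_i$. As $D\ge16\ell$, at least $\ell/9$ points are essential and satisfy $\alpha_pS_pD\ge1$. Summing over them gives $SD/\rho^2\ge\ell/9$. Also $R\ge8\ell$ and $1/\rho^2\ge k$.

Finally, let $F$ be an affine subspace whose direction $F_0$ has dimension at most $r$. Then $\max_\pm d(\pm v_j,F)\ge d(v_j,F_0)$ and $\sum_{j\ge1}d(v_j,F_0)^2\ge k-r$. Hence $R_r^2/\rho^2\ge kR_r^2\ge k-r$. ∎

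### Proof of Proposition 2

Fix $0<\eta<1$. Draw a uniform label $y$ and an independent uniform index $i\in\{1,\dots,\ell^3\}$. With probability $1/2$ each, put $x=yu$ or $x=y(e_i-\eta u)$. Let $n$ be the number of sample points of the second kind, and $s$ the sum of their labels. The vector

$$w=u+(1+\eta)\sum_{i\text{ observed}}e_i$$

is feasible with $b=0$. So, on every sample,

$$1/\rho^2\le1+(1+\eta)^2n,\qquad S\le D\le2\sqrt{1+\eta^2}.$$

With probability tending to one, both examples $(yu,y)$ occur at least twice, no index is repeated, and $|s|\le\eta n-2$. On this event, give each point of the second kind the multiplier $1+\eta$. Give the copies of $(yu,y)$ the total multiplier

$$\tfrac12\big(1+(1+\eta)(\eta n-ys)\big)>0.$$

These multipliers satisfy the Kuhn-Tucker conditions for $(w,0)$, which is therefore the SVM.

The same formulas remain dual feasible after one point of the second kind is deleted, and they change $w$ by a vector of norm $1+\eta$. By (3), $S\le1$ on our event. Since $En=\ell/2$,

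$$\limsup_{\ell\to\infty}E\left(\frac{SD}{\ell\rho^2}\right)\le(1+\eta)^2\sqrt{1+\eta^2}.$$

The same description of the SVM holds for samples of size $\ell-1$. A test point of the second kind with a new index has $yf(x)=-\eta$, so $\liminf Ep_{error}^{\ell-1}\ge1/2$. Letting $\ell\to\infty$ and then $\eta\to0$ gives $c\ge1/2$. ∎

### Proof of Proposition 3

Kearns and Ron (1999) observed that leave-one-out estimates can require a polynomial dependence on $1/\delta$. We build an SVM with this behaviour: it misclassifies the first of $n$ rare points that is missing from its sample.

Let $n\ge2$. For $j=1,\dots,n$ put

$$c_j=n^2+j,\qquad\gamma_j=jc_j/2,\qquad\beta_j=c_j^2+n-(j-1)\gamma_j,$$

$$w^{(j)}=c_je_0+\sum_{i=1}^ne_i-2e_j,\qquad a_j=\frac1{\beta_j}\Big(w^{(j)}-\gamma_j\sum_{1\le i<j}e_i\Big).$$

Since $j(j-1)<c_j$, we have $\beta_j>(j-1)\gamma_j$. Direct computation gives $a_j\cdot w^{(j)}=1$ and, for $i\ne j$,

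$$\beta_j\big(a_j\cdot w^{(i)}-1\big)=c_j(i-j)-4+jc_j\mathbf 1\{i<j\}\ge c_j-4>0. \tag{6}$$

For $\ell>n\mu$, give probability $\mu/\ell$ to each example $(e_j,+1)$, $1\le j\le n$. Share the remaining probability equally among the $2n$ examples $(ya_j,y)$, $y=\pm1$. Since $a_j\cdot e_0>0$, the vector $Ke_0+\sum_{i\ge1}e_i$ separates this distribution when $K$ is large.

Suppose that every $(ya_i,y)$ occurs at least twice, and that $e_j$ is the first of $e_1,\dots,e_n$ missing from the sample. By (6), $(w^{(j)},0)$ is feasible. Give total multiplier $\gamma_j$ to each $e_i$ with $1\le i<j$, total multiplier $(\beta_j-y(j-1)\gamma_j)/2$ to $(ya_j,y)$, and zero to the rest. The Kuhn-Tucker conditions hold, so $(w^{(j)},0)$ is the SVM.

It misclassifies $e_j$ and nothing else, so $p_{error}^\ell=\mu/\ell$. Moreover, $\alpha_pS_p>0$ is possible only if $x_p$ is the sole copy of some $e_i$ with $i<j$.

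Let $\ell\to\infty$ with $n$ fixed. The condition on the examples $(ya_i,y)$ holds with probability tending to one. The counts of $e_1,\dots,e_n$ converge to independent Poisson variables of mean $\mu$. Given that such a variable is at most $1$, it equals $1$ with probability $\mu/(\mu+1)$.

Consider the event that some count is zero and that at most $t$ counts equal to one precede the first zero. As $n\to\infty$, its limiting probability tends to $1-(\mu/(\mu+1))^{t+1}$. It remains to take $n$, and then $\ell$, large enough. ∎
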